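# A SHORT CONVERGENCE PROOF FOR THE COLEMAN–YUAN QUASI-NEWTON $L_2$-PENALTY METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the superlinear convergence theorem for the quasi-Newton penalty method of Coleman and Yuan. Suppose the iterates converge to a stationary point at which the data are $C^3$, the constraint gradients are independent, the reduced Hessian is positive definite, and the null space basis is Lipschitz. Then the convergence is Q-superlinear. Two further hypotheses of the original theorem, bounded quasi-Newton matrices and acceptance of unit steps, become conclusions. We also reprove that all limit points are stationary if the iterates stay in a compact set with independent constraint gradients and the matrices and their inverses are bounded. The original claim that the whole sequence then converges, when stationary points are isolated, is proved for bounded step lengths. An example shows that it is false without a restriction on the steps.

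## 1. Introduction.

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to } c(x)=0, \tag{1.1}$$

where $f:\Re^n\to\Re$ and $c:\Re^n\to\Re^m$, $m<n$, are twice continuously differentiable. Coleman and Yuan [5] solve (1.1) by decreasing

$$p_\mu(x)=f(x)+\frac{1}{2\mu}\|c(x)\|^2$$

while $\mu$ is driven to zero. An iteration consists of an optional Newton step toward the constraints and a BFGS step along a curve that nearly preserves $c$. The main result of [5], Theorem 4.1 there, is that the iterates converge Q-superlinearly to a regular minimizer. The difficulty is that the BFGS update uses gradients of $p_\mu$, which contain the unbounded factor $1/\mu$.

The proof in [5] follows the plan of Powell [10] and of Byrd and Nocedal [1, 2]: first a linear rate, then summability of the errors, and then the condition of Dennis and Moré [6]. It takes eleven lemmas, and two more for the step lengths. It involves Fletcher's merit function, an induction on the constraint violation, and a double summation that joins the linear rates for different values of $\mu$.

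We replace these by a count. Near the solution, after the first Newton step for a given $\mu$, the function $p_\mu$ can fall by only $O(\mu)$ more. An iteration in which the BFGS matrix is accurate along the search direction lowers $p_\mu$ by a fixed multiple of $\mu$. So there are boundedly many such iterations for each $\mu$, and their secant errors are summable. Every other late iteration lowers the Byrd–Nocedal potential of the matrix by a fixed amount, so there are finitely many of those in all. This argument needs no linear rate, no second merit function, no bound on the matrices, and no assumption on the step lengths.

Several ingredients come from earlier work. The potential and its update identity are due to Byrd and Nocedal [1], and the error bound in Lemma 4.1 appears in [2]. Jin, Jiang and Mokhtari [9] and Rodomanov [11] use the same potential to control the step lengths of unconstrained BFGS. Gilbert [7] used a curved search to keep reduced secant matrices positive definite. The idea that a penalty method eventually needs only a bounded amount of work for each $\mu$ goes back at least to Gould [8], for Newton-type steps. The identities for the curve and the outline of the global argument are from [5]. We prove all the estimates that we use. We know of no other proof of the superlinear theorem, although we have not been able to consult the later version [3] of [5].

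Section 2 states the method. Section 3 treats global convergence, and section 4, which is independent of section 3, proves the superlinear rate. Section 5 shows that the global theorem of [5] needs a correction. Section 6 compares the hypotheses.

## 2. Algorithm.

Let $A(x)=\nabla c(x)\in\Re^{n\times m}$ and $L(x,\lambda)=f(x)+\lambda^Tc(x)$. Where $A(x)$ has full column rank, let the columns of $Z(x)$ be an orthonormal basis of the null space of $A(x)^T$, and put

$$V=A(A^TA)^{-1},\qquad \lambda=-V^T\nabla f,\qquad g=Z^T\nabla f .$$

In the QR notation of [5], $V=YR^{-T}$. A point is *stationary* if $g$ and $c$ vanish there. The search curves through a point $z$ are given by

$$u_z(s)=z+Z(z)s+V(z)\,[\,c(z)-c(z+Z(z)s)\,],\qquad s\in\Re^{n-m}.$$

Since $A^TZ=0$ and $V^TZ=0$,

$$u_z(s)=z+Z(z)s+O(\|s\|^2),\qquad \|u_z(s)-z\|\ge\|s\|,\qquad \nabla(p_\mu\circ u_z)(0)=g(z). \tag{2.1}$$

Fix $0<\sigma<1-1/\sqrt2$, $\ \omega,\rho\in(0,1)$ and $0<\tau<\tau'<1$. Let $\Lambda(x)=\max\{\|\lambda(x)\|/\sigma,\,1\}$. We write the method of [5] with a single iteration index.

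**ALGORITHM 2.1.** Choose $x_0$, a symmetric positive definite matrix $B_0$ of order $n-m$, and $\mu\in(0,1)$. For $k=0,1,\dots$ do the following.

1. As long as
$$\|g(x_k)\|^2\le\mu\quad\text{and}\quad\|c(x_k)\|\le\Lambda(x_k)\,\mu, \tag{2.2}$$
replace $\mu$ by $\max\{\mu^{6/5},\ \rho\|g(x_k)\|^2\}$. Call the resulting value $\mu_k$.

2. If $\|c(x_k)\|\le\Lambda(x_k)\mu_k$, set $z_k=x_k$. Otherwise call the iteration *vertical* and let $d_k=-V(x_k)c(x_k)$. Starting from $\beta=1$, replace $\beta$ by a number in $[\tau\beta,\tau'\beta]$ until
$$p_{\mu_k}(x_k+\beta d_k)-p_{\mu_k}(x_k)\le\sigma\beta\,\nabla p_{\mu_k}(x_k)^Td_k. \tag{2.3}$$
With the accepted value $\beta_k$, set $z_k=x_k+\beta_kd_k$.

3. Let $P_k=p_{\mu_k}\circ u_{z_k}$ and $h_k=-B_k^{-1}g(z_k)$. Choose $\alpha_k>0$ such that
$$P_k(\alpha_kh_k)-P_k(0)\le\sigma\alpha_k\,g(z_k)^Th_k, \tag{2.4}$$
$$\nabla P_k(\alpha_kh_k)^Th_k\ge\omega\,g(z_k)^Th_k, \tag{2.5}$$
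taking $\alpha_k=1$ whenever that value qualifies. Set $s_k=\alpha_kh_k$ and $x_{k+1}=u_{z_k}(s_k)$.

4. If $h_k=0$, set $B_{k+1}=B_k$. Otherwise let $y_k=\nabla P_k(s_k)-\nabla P_k(0)$ and
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}.$$

As in [5], the theorems concern an infinite run in which every step is defined. In particular no $x_k$ is stationary, since step 1 would not end at such a point. Below, $C$, $\kappa$ and the constants in $O(\cdot)$ are positive and independent of $k$, and may change from line to line.

Three facts follow directly from the description. First, (2.5) gives

$$y_k^Th_k\ge(1-\omega)\,h_k^TB_kh_k, \tag{2.6}$$

so every $B_k$ is positive definite. Second, the successive values $\nu_1>\nu_2>\cdots$ of $\mu$ satisfy

$$\nu_i^{6/5}\le\nu_{i+1}\le\max\{\rho,\nu_1^{1/5}\}\,\nu_i,\qquad\text{so}\qquad\sum_i\nu_i^{\,a}<\infty\ \text{ for all } a>0. \tag{2.7}$$

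The iterations that share one value of $\mu$ form a *stage*. Third, (2.2) fails for $\mu=\mu_k$. Hence in an iteration that is not vertical,

$$z_k=x_k,\qquad\|g(x_k)\|^2>\mu_k,\qquad\|c(x_k)\|\le\Lambda(x_k)\mu_k. \tag{2.8}$$

The vertical iterations are covered by one expansion.

**LEMMA 2.1.** *Let $D$ be a compact set on which $A$ has full column rank. There are $\kappa,\epsilon>0$ such that every vertical iteration with $x_k\in D$ satisfies*

$$p_{\mu_k}(x_k)-p_{\mu_k}(z_k)\ge\kappa\,\|c(x_k)\|^2/\mu_k\ge\kappa\mu_k,$$

*and has $\beta_k=1$ if $\|c(x_k)\|\le\epsilon$.*

*Proof.* Drop the index $k$ and write $c=c(x)$, $\lambda=\lambda(x)$. The inequality $\|c\|>\Lambda\mu$ gives $\mu<\|c\|$ and $\|\lambda\|<\sigma\|c\|/\mu$. Since $A^Td=-c$ and $\nabla f^Td=\lambda^Tc$,

$$\nabla p_\mu(x)^Td=\lambda^Tc-\|c\|^2/\mu\le-(1-\sigma)\|c\|^2/\mu. \tag{2.9}$$

For $0<\beta\le1$, Taylor's theorem gives

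$$f(x+\beta d)=f(x)+\beta\lambda^Tc+O(\beta^2\|c\|^2),\qquad c(x+\beta d)=(1-\beta)c+O(\beta^2\|c\|^2).$$

As $\mu<\|c\|\le C$, it follows that

$$p_\mu(x+\beta d)-p_\mu(x)\le\beta\,\nabla p_\mu(x)^Td+\beta^2\left(\tfrac12+C\|c\|\right)\|c\|^2/\mu .$$

By (2.9), condition (2.3) therefore holds whenever $\beta(\frac12+C\|c\|)\le(1-\sigma)^2$. So the accepted $\beta$ is bounded away from zero, and it equals $1$ for small $\|c\|$ because $(1-\sigma)^2>\frac12$. The stated decrease follows from (2.3) and (2.9). ∎

By (2.3), (2.9) and (2.4), every iteration satisfies

$$p_{\mu_k}(x_k)\ge p_{\mu_k}(z_k)\ge p_{\mu_k}(x_{k+1}). \tag{2.10}$$

## 3. Global Convergence.

The global result comes from summing the decrease in $p_\mu$ over all iterations. Our two assumptions follow from those with the same numbers in [5].

**ASSUMPTION 3.1.** *The points $x_k$ lie in a compact set $D$ on which $A$ has full column rank.*

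**ASSUMPTION 3.2.** *There is an $M$ such that $\|B_k\|\le M$ and $\|B_k^{-1}\|\le M$ for all $k$.*

**THEOREM 3.1.** *Under Assumptions 3.1 and 3.2, $\mu_k$, $c(x_k)$ and $g(x_k)$ tend to zero, and every limit point of $\{x_k\}$ is stationary. If moreover the stationary points are isolated and $s_k\to0$, then $\{x_k\}$ converges. The condition $s_k\to0$ holds whenever $\{\alpha_k\}$ is bounded.*

*Proof.* If $h_k\ne0$, the secant equation $y_k=\alpha_kB_{k+1}h_k$ and (2.6) give $\alpha_k\ge(1-\omega)M^{-2}$. By (2.4), step 3 then lowers $p_{\mu_k}$ by at least $\sigma(1-\omega)M^{-3}\|g(z_k)\|^2$. Combining this with Lemma 2.1 in vertical iterations, and with (2.8) in the others, we get

$$p_{\mu_k}(x_k)-p_{\mu_k}(x_{k+1})\ge\kappa\left(\mu_k+\|c(x_k)\|^2+\|g(z_k)\|^2\right). \tag{3.1}$$

When step 1 replaces $\nu_i$ by $\nu_{i+1}$ at a point $x$, (2.2) and (2.7) show that the penalty value rises by at most $\|c(x)\|^2/(2\nu_{i+1})\le C\nu_i^{4/5}$. These increases are summable, and $p_\mu\ge\min_Df$ on $D$. Hence the left sides of (3.1) have a finite sum, and $\mu_k$, $c(x_k)$ and $g(z_k)$ tend to zero.

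Now $z_k-x_k=O(\|c(x_k)\|)\to0$, and $\|g\|=\|\nabla f+A\lambda\|$ is uniformly continuous near $D$. Thus $g(x_k)\to0$, and all limit points are stationary.

If $\{\alpha_k\}$ is bounded, then $\|s_k\|\le\alpha_kM\|g(z_k)\|\to0$. If $s_k\to0$, then $x_{k+1}-x_k\to0$ by (2.1), and a classical argument of Ostrowski applies. Let $x_*$ be a limit point that is an isolated stationary point. For each small $r>0$ the shell $r\le\|x-x_*\|\le2r$ contains no limit point, and hence only finitely many iterates. Steps shorter than $r$ cannot jump over it. So the sequence eventually stays within $r$ of $x_*$. ∎

Theorem 3.1 of [5] asserts convergence without the condition $s_k\to0$. Section 5 shows that the condition cannot be omitted.

## 4. Local Superlinear Convergence.

Lemmas 4.1 and 4.2 confine each late stage to a region in which $p_\mu$ varies by $O(\mu)$. Lemma 4.3 shows that the functions $P_k$ are all close to quadratics with one common Hessian. Lemmas 4.4 and 4.5 describe a single BFGS step, and Theorem 4.1 carries out the count.

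**ASSUMPTION 4.1.** *The sequence $\{x_k\}$ converges to a stationary point $x_*$ with the following properties.*

1. *$f$ and $c$ are $C^3$ near $x_*$, and $A_*=A(x_*)$ has full column rank.*
2. *$H=Z_*^TWZ_*$ is positive definite, where $Z_*=Z(x_*)$, $\lambda_*=\lambda(x_*)$ and $W=\nabla_x^2L(x_*,\lambda_*)$.*
3. *$Z(x)=Z_*+O(\|x-x_*\|)$.*

Item 3 is not listed in [5], but it is used there, in (4.24) and in the proof of Lemma 4.11. It only concerns the choice of basis; see [4]. Assumption 4.1 is in force throughout this section.

Since $g(x_k)\to0$ and $c(x_k)\to0$, any fixed $\mu$ eventually passes the test (2.2). So every stage is finite and $\mu_k\to0$. Also

$$z_k-x_k=O(\|c(x_k)\|), \tag{4.1}$$

so $z_k\to x_*$. By Lemma 2.1, every late vertical iteration has $\beta_k=1$, and hence

$$c(z_k)=O(\|c(x_k)\|^2). \tag{4.2}$$

**LEMMA 4.1.** *The matrix $J=\begin{bmatrix}Z_*^TW\\A_*^T\end{bmatrix}$ is nonsingular. There is a $\gamma>0$ such that, for small $e=x-x_*$,*

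$$\begin{bmatrix}g(x)\\c(x)\end{bmatrix}=Je+O(\|e\|^2), \tag{4.3}$$

$$\gamma\|e\|^2-C\|c(x)\|\le f(x)-f(x_*)\le C\left(\|e\|^2+\|c(x)\|\right). \tag{4.4}$$

*In particular, $\|e\|$ and $\|g(x)\|+\|c(x)\|$ are within constant factors of each other.*

*Proof.* If $Je=0$, then $e=Z_*a$ with $Ha=0$, so $e=0$. Equation (4.3) follows from $g(x)=Z(x)^T\nabla_xL(x,\lambda_*)$, from $\nabla_xL(x,\lambda_*)=We+O(\|e\|^2)$, and from Taylor's theorem for $c$.

For (4.4), let $a=Z_*^Te$. Then $e-Z_*a=V(x_*)A_*^Te=O(\|c(x)\|+\|e\|^2)$. Therefore $\|a\|^2=\|e\|^2+O(\|c(x)\|+\|e\|^3)$, and

$$f(x)-f(x_*)=-\lambda_*^Tc(x)+\tfrac12e^TWe+O(\|e\|^3)=\tfrac12a^THa+O(\|c(x)\|+\|e\|^3).$$

Since $H$ is positive definite, (4.4) follows. ∎

The next lemma is the key estimate. It uses both terms in the rule for reducing $\mu$.

**LEMMA 4.2.** *For large $k$, both $x=z_k$ and $x=x_{k+1}$ satisfy*

$$x-x_*=O(\mu_k^{1/2}),\qquad c(x)=O(\mu_k),\qquad p_{\mu_k}(x)=f(x_*)+O(\mu_k).$$

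*Proof.* Let $j$ be the first iteration of the stage containing $k$. Let $\mu=\mu_k$, and let $\nu$ be the preceding value of the parameter. The point $x_j$ passed the test (2.2) for $\nu$, and $\mu=\max\{\nu^{6/5},\rho\|g(x_j)\|^2\}$. Thus

$$g(x_j)=O(\mu^{1/2}),\qquad c(x_j)=O(\nu)=O(\mu^{5/6}).$$

Lemma 4.1 and (4.1) give $z_j-x_*=O(\mu^{1/2})$. By (4.2) or (2.8), according as iteration $j$ is vertical or not, $c(z_j)=O(\mu)$. The upper bound in (4.4) now yields $p_\mu(z_j)\le f(x_*)+C\mu$.

By (2.10), $p_\mu(x)\le p_\mu(z_j)$ for $x=z_k$ and for $x=x_{k+1}$. The lower bound in (4.4), together with $C\|c\|\le\|c\|^2/(4\mu)+C^2\mu$, then gives

$$\gamma\|x-x_*\|^2+\frac{\|c(x)\|^2}{4\mu}-C^2\mu\ \le\ p_\mu(x)-f(x_*)\ \le\ C\mu .$$

All three estimates follow. ∎

With these bounds, the factor $1/\mu$ in $P_k$ is harmless.

**LEMMA 4.3.** *For each fixed $K$ and all large $k$,*

$$\nabla^2P_k(s)=H+O(\mu_k^{1/2})\quad\text{uniformly for }\|s\|\le K\mu_k^{1/2}. \tag{4.5}$$

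*Consequently, for large $k$ with $h_k\neq0$,*

$$\|y_k-Hs_k\|\le C\mu_k^{1/2}\|s_k\|. \tag{4.6}$$

*Proof.* Write $z=z_k$, $\mu=\mu_k$, $Z=Z(z)$, $F=f\circ u_z$ and $G=c\circ u_z$. Near $s=0$ the third derivatives of $F$ and $G$ are bounded uniformly in $k$. We have $u_z'(0)=Z$ and $u_z''(0)[a,a]=-V(z)\,c''(z)[Za,Za]$. The chain rule and $A^TV=I$ give

$$G'(0)=0,\qquad G''(0)=0,\qquad\nabla^2F(0)=Z^T\nabla_x^2L(z,\lambda(z))Z=H+O(\|z-x_*\|).$$

For $\|s\|\le K\mu^{1/2}$, Lemma 4.2 and Taylor's theorem therefore give

$$\nabla^2F(s)=H+O(\mu^{1/2}),\qquad G(s)=O(\mu),\qquad G'(s)=O(\mu),\qquad G''(s)=O(\mu^{1/2}).$$

Substituting in $\nabla^2P_k=\nabla^2F+\mu^{-1}\big(G'^TG'+\sum_iG_i\nabla^2G_i\big)$ proves (4.5). By (2.1) and Lemma 4.2, $\|s_k\|\le\|x_{k+1}-z_k\|=O(\mu^{1/2})$. Integrating (4.5) from $0$ to $s_k$ gives (4.6). ∎

Following Byrd and Nocedal [1], define

$$\psi(B)=\operatorname{tr}(H^{-1}B)-\ln\det(H^{-1}B).$$

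This is the sum of $t-\ln t$ over the eigenvalues $t$ of $H^{-1}B$. So $\psi$ is positive on positive definite matrices, and a bound on $\psi(B)$ bounds both $B$ and $B^{-1}$. We measure the error of $B_k$ along $h_k$ by

$$\delta_k=\frac{h_k^TB_kH^{-1}B_kh_k}{h_k^TB_kh_k}-1-\ln\frac{h_k^TB_kh_k}{h_k^THh_k},$$

with $\delta_k=0$ if $h_k=0$.

**LEMMA 4.4.** *(a) We have $\delta_k\ge0$. For each $\eta>0$ there is a $\delta>0$ such that $\delta_k\le\delta$ implies $\|(B_k-H)h_k\|\le\eta\|h_k\|$.*

*(b) For large $k$, $\ \psi(B_{k+1})\le\psi(B_k)-\delta_k+C\mu_k^{1/2}$.*

*Proof.* We may assume $h_k\ne0$. Drop the index, and note that $\delta_k$ is unchanged if $h$ is replaced by $s$. Replacing $B,s,y$ by $H^{-1/2}BH^{-1/2}$, $H^{1/2}s$, $H^{-1/2}y$ preserves the BFGS formula and changes norms by bounded factors. So we may take $H=I$. With $q=s^TBs/\|s\|^2$,

$$\delta_k=(q-1-\ln q)+\frac{\|Bs-qs\|^2}{q\|s\|^2}.$$

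Both terms are nonnegative. If their sum is small, then $q$ is near $1$ and $\|Bs-qs\|/\|s\|$ is small. This proves (a).

The BFGS formula gives

$$\operatorname{tr}B_{k+1}=\operatorname{tr}B-\frac{\|Bs\|^2}{s^TBs}+\frac{\|y\|^2}{y^Ts},\qquad\det B_{k+1}=\frac{y^Ts}{s^TBs}\,\det B .$$

Hence

$$\psi(B_{k+1})-\psi(B)=-\delta_k+\left(\frac{\|y\|^2}{y^Ts}-1\right)-\ln\frac{y^Ts}{\|s\|^2}.$$

By (4.6), the last two terms are $O(\mu_k^{1/2})$. ∎

**LEMMA 4.5.** *There are $\delta_*,\kappa>0$ such that, for all large $k$ with $\delta_k\le\delta_*$,*

$$\alpha_k=1\qquad\text{and}\qquad p_{\mu_k}(x_k)-p_{\mu_k}(x_{k+1})\ge\kappa\mu_k .$$

*Proof.* Write $g=g(z_k)$ and $h=h_k$, and first let $h\ne0$. Let $\theta$ be the least eigenvalue of $H$, and suppose that $\|(B_k-H)h\|\le\eta\|h\|$ with $\eta\le\theta/2$. Since $g=-B_kh$,

$$-g^Th\ge\tfrac\theta2\|h\|^2,\qquad\tfrac\theta2\|h\|\le\|g\|\le2\|H\|\,\|h\|. \tag{4.7}$$

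So $h=O(\mu_k^{1/2})$ by Lemma 4.2, and (4.5) applies. For $0\le t\le1$ it gives

$$\nabla P_k(th)^Th=g^Th+t\,h^THh+O(\mu_k^{1/2})\|h\|^2=(1-t+r(t))\,g^Th,$$

where $|r(t)|\le C(\eta+\mu_k^{1/2})$ and $C$ is independent of $\eta$. Fix $\eta$ so small that $|r(t)|\le\min\{\omega,\frac12-\sigma\}$ for all large $k$, and take the corresponding $\delta_*$ from Lemma 4.4(a). Setting $t=1$ gives (2.5) with $\alpha_k=1$. Integrating over $[0,1]$ gives (2.4) with $\alpha_k=1$. So the unit step is taken, and by (2.4) and (4.7) it lowers $p_{\mu_k}$ by at least $\kappa\|g\|^2$. Both statements are trivial if $h=0$.

If the iteration is not vertical, then $\|g\|^2>\mu_k$ by (2.8). If it is vertical, Lemma 2.1 supplies the decrease $\kappa\mu_k$. ∎

**THEOREM 4.1.** *Under Assumption 4.1, the matrices $B_k$ and $B_k^{-1}$ are bounded, all step lengths are eventually equal to one, and*

$$\lim_{k\to\infty}\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|}=0 .$$

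*Proof.* Call iteration $k$ *good* if $\delta_k\le\delta_*$, and consider a late stage with parameter $\mu$. By Lemma 4.2, all its iterations after the first together lower $p_\mu$ by at most $C\mu$. None raises $p_\mu$, and by Lemma 4.5 each good one lowers it by at least $\kappa\mu$. So the stage has at most $1+C/\kappa$ good iterations. By (2.7),

$$\sum_{k\ \text{good}}\mu_k^{1/2}<\infty. \tag{4.8}$$

If $k$ is large and not good, the error term in Lemma 4.4(b) satisfies $C\mu_k^{1/2}\le\delta_*/2<\delta_k/2$. Thus, for all large $k$,

$$\psi(B_{k+1})+\tfrac12\delta_k\le\psi(B_k)+\begin{cases}C\mu_k^{1/2}&\text{if $k$ is good,}\\0&\text{otherwise.}\end{cases}$$

Summing, and using (4.8) and $\psi>0$, we find that $\psi(B_k)$ is bounded and $\sum_k\delta_k<\infty$. Hence $B_k$ and $B_k^{-1}$ are bounded, and $\delta_k\to0$. Lemma 4.5 gives $\alpha_k=1$ for large $k$, and we already know that $\beta_k=1$. Lemma 4.4(a) gives

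$$\|(B_k-H)h_k\|=o(1)\,\|h_k\|. \tag{4.9}$$

Let $\varepsilon_k=\|x_k-x_*\|$. By (4.1), $z_k-x_*=O(\varepsilon_k)$, and so $h_k=-B_k^{-1}g(z_k)=O(\varepsilon_k)$. Moreover $c(z_k)=O(\varepsilon_k^2)$. In a vertical iteration this is (4.2). In any other iteration, (2.8) gives $\|c(z_k)\|\le\Lambda(x_k)\|g(x_k)\|^2$.

By (2.1) and item 3 of Assumption 4.1, $x_{k+1}=z_k+Z_*h_k+O(\varepsilon_k^2)$. Applying (4.3) at $z_k$, and then (4.9), we obtain

$$J(x_{k+1}-x_*)=\begin{bmatrix}g(z_k)+Hh_k\\c(z_k)\end{bmatrix}+O(\varepsilon_k^2)=\begin{bmatrix}(H-B_k)h_k\\0\end{bmatrix}+O(\varepsilon_k^2)=o(\varepsilon_k).$$

Since $J$ is nonsingular, $\varepsilon_{k+1}=o(\varepsilon_k)$. ∎

## 5. A Counterexample.

When the unit step is rejected, Algorithm 2.1 may take any step that satisfies (2.4) and (2.5), however long. We show that the iterates can then alternate between two isolated minimizers, although Assumptions 3.1 and 3.2 hold. Nothing in section 4 depends on this example.

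Let $\xi$ be a smooth odd function with $\xi(t)=t$ near $0$, $\xi(t)=0$ for $|t|\ge\frac12$, and $|\xi|\le\frac14$. Let $\chi$ be smooth, with $\chi(t)=0$ for $t\le0$, $\chi=1$ near $1$, and $|\chi'|\le2$. For $x=(a,b)\in\Re^2$ put

$$c=b-a+\xi(a-1)\chi(b)+\xi(a+1)\chi(-b),\qquad f=F(a)-a\,c,\qquad F(a)=(a^2-1)^4.$$

Then $\partial c/\partial b\ge\frac12$ everywhere. So $A$ never vanishes, and the feasible set is a graph over the $a$-axis on which $f=F$. The only stationary points are $(0,0)$ and $\pm(1,1)$.

We have $c=b\mp1$ near $\pm(1,1)$, and $c=b-a$ near $\pm(1,-1)$. Let $Z$ be the unit tangent with positive first component. Since $c$ is odd and $f$ is even, the rules of the algorithm are invariant under $x\mapsto-x$.

Suppose iteration $k$ begins with a small parameter $\nu$, with $B_k\in[\frac15,1]$, and at

$$x_k=-(1+w,\,1+w),\qquad w=\tfrac32\nu .$$

There $g=O(\nu)$, $|c|=w$ and $\Lambda=(1+w)/\sigma>3$. So (2.2) holds for $\nu$, the parameter becomes $\mu=\nu^{6/5}$, and the iteration is vertical. By Lemma 2.1, $z_k=(-1-w,-1)$. Then $g(z_k)=-F'(1+w)$ is negative and of order $w^3$, and $h_k$ is positive and of order $w^3$.

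Put $a=-1-w+s$. For $a$ near $-1$ we have $u_{z_k}(s)=(a,-1)$ and $P_k(s)=F(a)$. Hence $P_k'(h_k)/P_k'(0)\to1$ as $\nu\to0$, and the unit step violates (2.5).

For $a=1+t$ with $t$ small, we have $u_{z_k}(s)=(1+t,1+t)$ and

$$P_k(s)=F(1+t)-t-t^2+\frac{t^2}{2\mu}.$$

Choose $s_k$ so that $t=\frac32\mu$. Then

$$s_k=2+O(\nu),\qquad P_k(s_k)=-\tfrac38\mu+O(\mu^2),\qquad P_k'(s_k)=\tfrac12+O(\mu).$$

Condition (2.5) holds because $P_k'(s_k)>0$. Condition (2.4) holds because $P_k(0)\ge0$ and $g(z_k)s_k=O(\mu^{5/2})$. This step is therefore allowed, and it gives

$$x_{k+1}=(1+\tfrac32\mu,\ 1+\tfrac32\mu),\qquad B_{k+1}=y_k/s_k=\tfrac14+O(\nu).$$

This is the mirror image of the initial situation, with $\mu$ in place of $\nu$. By induction, a sufficiently small initial parameter produces an infinite run with the two limit points $\pm(1,1)$. Assumptions 3.1 and 3.2 hold, also in the form stated in [5], with $D$ a large disc.

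## 6. Discussion and Concluding Remarks.

Theorem 4.1 contains Theorem 4.1 of [5]. That theorem also assumes an upper bound on $B_k$ (Assumption 4.2 there) and the acceptance of unit steps, and we have derived both. We made explicit two conditions that [5] uses without listing them. One is the regularity of $Z$. The other is that the initial penalty parameter is less than one, which inequality (2.11) of [5] requires.

Theorem 3.1 recovers the stationarity of all limit points under the hypotheses of [5]. For convergence of the whole sequence it adds the condition $s_k\to0$. The proof in [5] infers this condition from the summability of the decreases in $p_\mu$, and section 5 shows that the inference fails when $\alpha_k$ is unbounded. By (2.1) the condition is also necessary for convergence. The correction does not affect Theorem 4.1, where convergence is a hypothesis, as it is in [5].

The count in section 4 works because three quantities have the same order $\mu$: the threshold for $\|g\|^2$, the threshold for $\|c\|$, and the amount by which $p_\mu$ can still fall in a stage. The exponent $6/5$ has no special role. The proofs of Theorems 3.1 and 4.1 apply to any exponent in $(1,2)$.
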